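# Grids from Economy: A Sharp Neuron Bound for Stagewise Winner-Take-All Maps of the Plane

Claude

*Autonomous unpublished manuscript*

**Economy arguments for grid cells usually place firing fields on a lattice and then ask which lattice is cheapest. We drop the lattice and allow fields of any shape and position. We keep discrete modules and the winner-take-all readout of Wei, Prentice and Balasubramanian, in which each module narrows a disc containing the animal to a smaller disc. We require this step to work wherever in the plane the larger disc lies. For this readout we prove: (i) shrinking the disc by a factor $r$ takes at least $(1+2r/\sqrt3)^2$ cells; (ii) a triangular grid attains the bound for every square number $s^2\ge9$ of cells; (iii) every module of $s^2$ cells that nearly attains it is close to that grid, locally and outside a small part of the plane; (iv) with $m$ modules and $ms^2$ cells, optimal scales form a geometric progression; (v) when $m$ is free, the least cost lies between 15.79 and 16.39 cells per $e$-fold of resolution. We determine that cost exactly when fields must overlap by an amount in certain ranges.**

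## Introduction

Why should a neuron that signals position fire on a lattice? Grid cells do so, and the cells of one module are shifted copies of each other, with a common spacing and orientation [1, 2]. Wei, Prentice and Balasubramanian [3] explained the triangular shape of the lattice, and the geometric progression of its scales, by minimizing the number of neurons at fixed resolution. Their optimization runs over lattices, as does a related one based on Fisher information [4]. It therefore leaves open whether irregular firing patterns would be cheaper. A recent review [5] finds that efficient coding of position can produce hexagonal fields but has not produced modules of shifted copies. The theories that obtain these also encode movement, through path integration or through sequences of places [5, 6].

Here we optimize the winner-take-all scheme of [3] over all firing patterns. We prove a lower bound on the size of a module that is exact for square numbers of cells. We then show that approaching this bound forces the cells, locally, to be shifted copies of one triangular grid.

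The problem amounts to colouring the plane so that tiles of the same colour are far apart. For tiles of bounded diameter, this question has been studied through constructions and computer searches [7–10]. For tiles of bounded area, Dunkelman et al. [11] proved bounds by thickening the tiles, and our argument starts in the same way. The readout of [3] bounds the size of a disc enclosing each tile. To our knowledge, the sharp inequality for this constraint is new.

## Results

### Modules with arbitrary fields

Fix lengths $l_0>l_1>\dots>l_m$ and an overlap parameter $0\le\delta<1$. Module $i$ has $k_i$ cells. Each cell has a family of fields, which are arbitrary nonempty subsets of the plane. We impose three conditions.

1. **Size.** Each field of module $i$ lies in a closed disc of diameter $l_i$.
2. **Separation.** Different fields of the same cell are at least $l_{i-1}$ apart.
3. **Coverage.** Every closed disc of diameter $\delta l_i$ lies in some field of the module. For $\delta=0$ this says that the fields cover the plane.

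Fields that contain no disc of diameter $\delta l_i$ are discarded. A positive $\delta$ lets a module tolerate a positional error of $\delta l_i/2$.

The readout begins with a disc of diameter $l_0$ containing the animal. At stage $i$, the winning cell has only one field meeting the current disc, and the disc around that field is passed on. We ignore exact ties, which affect a set of positions of area zero. The cost is $N=\sum_i k_i$ and the linear resolution is $R=l_0/l_m$.

Condition 2 is the requirement of [3] that a cell have at most one field in a region of diameter $l_{i-1}$. The calculation there applies it to the centres of the fields. Two fields with centres $l_{i-1}$ apart can still meet the same disc, so we apply it to the fields themselves. We also count the cells needed to cover the plane, where [3] divides one area by another.

Replace each field by the set of centres of the discs of diameter $\delta l_i$ that it contains, and take $(1-\delta)l_i$ as the unit of length. The module becomes a **$k$-colouring with separation $r$**. By this we mean a cover of the plane by nonempty *tiles*, each given one of $k$ colours, such that:

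- every tile lies in a closed disc of diameter 1, whose centre we call the centre of the tile;
- different tiles of the same colour are at least $r$ apart.

For module $i$ the parameters are
$$k=k_i,\qquad r=\frac{l_{i-1}/l_i+\delta}{1-\delta}.\tag{1}$$
Tiles need not be convex, connected or measurable.

When $r>2$, the division into tiles is no extra assumption. Suppose only that points carry labels, and that equally labelled points in any disc of diameter $r$ always fit in a disc of diameter 1. Then no two such points have a distance in $(1,r]$, so being at distance at most 1 is an equivalence relation among them. Each class lies in a disc of diameter 2, hence in one of diameter 1. The classes serve as tiles.

### The bound in one dimension

On a line, thickening a closed tile by $r/2$ on each side multiplies its length by at least $1+r$. Thickened tiles of one colour do not overlap, so $k\ge1+r$. Unit intervals coloured cyclically give equality. For $\delta=0$ the least cost per $e$-fold is therefore $\min_k k/\ln(k-1)\approx3.61$, reached with five cells and a scale ratio of 4.

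### The bound in two dimensions

The same argument, with the Brunn–Minkowski inequality, gives $k\ge(1+r)^2$ in the plane. This is not sharp, because discs can neither cover the plane without overlap nor pack it without gaps.

Let $w=\sqrt3/2$, and let $\Lambda$ be the triangular lattice with spacing $w$. Its Voronoi cells are regular hexagons inscribed in discs of diameter 1. Colouring these by the cosets of $s\Lambda$ gives the classical **honeycomb colouring**, with $s^2$ colours and separation $(s-1)w$ [9]. As a module, it has $s^2$ cells firing on shifted copies of one triangular lattice.

**Theorem 1.** *Every $k$-colouring of the plane with separation $r\ge1$ satisfies*
$$k\ \ge\ \Big(1+\frac{2r}{\sqrt3}\Big)^2 .$$
*For every integer $s\ge3$, the honeycomb colouring with $s^2$ colours gives equality.*

Thus nine cells cannot exceed the separation $\sqrt3$, and sixteen cannot exceed $3\sqrt3/2$.

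The expansion $1+4r/\sqrt3+4r^2/3$ reflects the proof. Its three terms come from the area of the tiles, their perimeter and their number. The perimeter term needs the following result.

**Theorem 2.** *If finitely many convex bodies, each contained in a disc of diameter 1, cover a square of side $L$, then their perimeters sum to at least $\frac{8}{\sqrt3}L^2-3L$.*

The constant $8/\sqrt3$ is that of the regular honeycomb. Hales's honeycomb theorem [12] constrains the area of the cells. It does not give this constant, because a cell in our disc may be larger than the inscribed hexagon.

The next theorem shows that nothing unlike a grid can approach the bound.

**Theorem 3.** *For every integer $s\ge3$ and every $0<\eta<1/4$ there is an $\varepsilon>0$ with the following property. Take an $s^2$-colouring with separation at least $(s-1)w-\varepsilon$, and any sufficiently large square. For all points $x$ of the square outside a fraction $\eta$ of its area, there is a rigidly moved copy of the honeycomb colouring, with its colours renamed, that matches the given colouring near $x$. Namely, within distance $1/\eta$ of $x$, each centre of either colouring lies within $\eta$ of exactly one centre of the other, and the two have the same colour.*

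The triangular lattice, its shared spacing and orientation, and the even spread of phases are all conclusions here. They hold locally: the theorem allows sparse defects and slow changes of orientation.

### The optimal hierarchy

Define
$$r_\delta(k)=\tfrac{\sqrt3}{2}(1-\delta)(\sqrt k-1)-\delta .$$

**Theorem 4.** *Consider systems satisfying conditions 1–3.*

*(a) A system with $m$ modules and $N$ cells has $R\le r_\delta(N/m)^m$. If $N=ms^2$ for an integer $s$ with $r_\delta(s^2)>1$, honeycomb modules attain this bound. In every system that attains it, each module has $s^2$ cells, has scale ratio $r_\delta(s^2)$, and satisfies the conclusion of Theorem 3 for all $\eta$.*

*(b) For $\delta=0$ and any $m$, we have $N\ge15.79\ln R$. Nine-cell honeycomb modules, with ratio $\sqrt3$, achieve $N=(18/\ln3)\ln R<16.39\ln R$.*

*(c) For each integer $s\ge4$ there is a nonempty open interval of values of $\delta$ on which every system, with any $m$, satisfies*
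$$N\ \ge\ \frac{s^2}{\ln r_\delta(s^2)}\,\ln R .$$
*Equality holds exactly for the optimal systems of part (a). For $s=4$ the interval contains $\delta=0.15$, where the scale ratio is $2.058\ldots$ and $N\approx22.16\ln R$.*

For comparison, the count in [3] with coverage factor one is $\sqrt3\,e\ln R\approx4.7\ln R$. Part (b) shows that no firing pattern reaches this value once whole fields must be separated and must cover the plane. It also shows that no pattern saves as much as 3.7% over the nine-cell grid.

### Comparison to experiment

The optimal systems have the qualitative structure of the entorhinal map: triangular grids, shifted copies within a module, and a constant ratio between modules [1, 2]. The numerical agreement is poor. Measured ratios, as compiled in [3], are $1.42\pm0.17$ and $1.64\pm0.09$. The nine-cell grid gives $1.73$, and the optimum in Theorem 4(c) is near $2.06$ for $s=4$. We therefore offer an explanation of lattice order, and do not claim to predict the measured ratio.

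## Discussion

For a stagewise winner-take-all readout, periodicity can be derived instead of assumed. Small fields must cover the plane, while the fields of each single cell must stay apart. In two dimensions the triangular lattice is best for both tasks, and at square numbers of cells the two solutions fit together exactly.

The restriction on the readout matters. Our bounds do not apply to decoders that remember more than one disc, or that exploit a fixed alignment between modules. We have also assumed that cells are grouped into modules. For $\delta=0$ and a free number of modules we have not found the exact optimum. The gap in Theorem 4(b) comes from modules of 10 to 14 cells.

Bounding the diameter of the tiles, instead of enclosing them in discs, gives a weaker hypothesis and a problem that remains open. The computer bounds of Parts [10] for that problem also apply to ours. They give $r\le1.764$ for nine colours and $r\le2.619$ for fifteen, where Theorem 1 gives $\sqrt3$ and $2.489$. For 7, 8, 10 and 11 colours his bounds are stronger than ours.

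## References

1. T. Hafting, M. Fyhn, S. Molden, M.-B. Moser, E. I. Moser, *Nature* **436**, 801 (2005).
2. H. Stensola et al., *Nature* **492**, 72 (2012).
3. X.-X. Wei, J. Prentice, V. Balasubramanian, arXiv:1304.0031 (2013); revised as *eLife* **4**, e08362 (2015).
4. A. Mathis, M. B. Stemmler, A. V. M. Herz, *eLife* **4**, e05979 (2015).
5. W. Dorrell, J. C. R. Whittington, arXiv:2601.12424 (2026).
6. N. Waniek, *Neural Comput.* **30**, 2691 (2018).
7. G. Exoo, *Discrete Comput. Geom.* **33**, 117 (2005).
8. J. Chybowska-Sokół, K. Junosza-Szaniawski, K. Węsek, arXiv:2201.04499 (2022).
9. A. D. N. J. de Grey, J. Parts, arXiv:2206.12635 (2022).
10. J. Parts, arXiv:2303.14722 (2023).
11. O. Dunkelman, Z. Geyzel, C. Keller, N. Keller, E. Ronen, A. Shamir, R. J. Tessler, arXiv:2008.03675 (2020).
12. T. C. Hales, *Discrete Comput. Geom.* **25**, 1 (2001).
13. L. Fejes Tóth, *Lagerungen in der Ebene, auf der Kugel und im Raum* (Springer, 1953).
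14. R. P. Bambah, C. A. Rogers, *J. London Math. Soc.* **27**, 304 (1952). See also J. Pach, P. K. Agarwal, *Combinatorial Geometry* (Wiley, 1995), Ch. 3.
15. R. Kershner, *Amer. J. Math.* **61**, 665 (1939).
16. P. M. Gruber, *Geom. Dedicata* **84**, 271 (2001).

---

# Supplementary materials

Throughout, $B$ is the closed disc of radius 1 about the origin, $|\cdot|$ denotes area or Euclidean norm, and $Q$ is a square of side $L$. We put
$$a_H=\frac{3\sqrt3}{8},\qquad \gamma=\frac{3}{a_H}=\frac{8}{\sqrt3}.$$
Here $a_H$ is the area of the regular hexagon inscribed in a disc of diameter 1.

## 1 Least perimeter at bounded circumradius

We prove Theorem 2. By scaling, it will also give the lower bound $\gamma L^2/D-3L$ for discs of diameter $D$. Approximating from outside, rescaling and intersecting with $Q$, we may assume that the bodies $K_j$ are polygons inside $Q$.

### 1.1 Reduction to a convex tiling

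Cut $Q$ into cells along the lines through all sides of the $K_j$. Consider covers of $Q$ by sets $U_j\subseteq K_j$ that are unions of cells. Choose one with the least total perimeter and, subject to that, the least total area.

For unions of cells, an edge-by-edge check gives
$$\operatorname{per}(U\setminus V)+\operatorname{per}(V\setminus U)\le\operatorname{per}U+\operatorname{per}V .$$
If two of the $U_j$ shared a cell, we could therefore remove their intersection from one of them without increasing its perimeter. So the $U_j$ have disjoint interiors.

Take the convex hulls of the connected components of these interiors, and close them. This does not increase the total perimeter, and each hull still lies in a disc of diameter 1.

Two convex bodies are said to *cross* if removing their intersection disconnects both. No two of our hulls cross. Otherwise the boundary of their joint convex hull would contain four points belonging alternately to the closures of the two components. Paths joining these points inside the two disjoint components would then have to meet.

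We now use a classical result [13, 14]: *if pairwise non-crossing convex bodies cover a square, then they contain convex polygons, at most one in each, that tile the square.* Perimeter is monotone under inclusion of convex sets. It thus suffices to treat a tiling of $Q$ by convex polygons.

### 1.2 Counting large polygons

Call a polygon *small* if its area $a$ is at most $a_0=3\pi/100$, and *large* otherwise. For a small polygon, the isoperimetric inequality gives
$$\gamma a\le\tfrac25\operatorname{per}.\tag{2}$$

For a large polygon, let $\nu$ be the number of other large polygons with which it shares a segment. Let $h$ be the total length of these $\nu$ segments, and let $b$ be the rest of its perimeter. We prove below that
$$E:=\gamma a-h-\tfrac85b\ \le\ \frac{\nu-6}{8}.\tag{3}$$

The adjacency graph of the large polygons is simple and planar, so $\sum(\nu-6)\le0$. Also, $\sum b$ is at most $4L$ plus the total perimeter of the small polygons. Adding (2) and (3) over the tiling gives
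$$\gamma L^2\le\sum\operatorname{per}+\tfrac{12}{5}L,$$
which proves the theorem.

### 1.3 Proof of inequality (3)

We use two bounds on the area.

*First bound.* A segment of length $\ell$ in a disc of diameter 1 lies on a line at distance at most $\frac12\sqrt{1-\ell^2}$ from the centre. Adding the signed areas of triangles with apex at the centre gives
$$4a\le\sum_{\text{shared}}\ell\sqrt{1-\ell^2}+b.\tag{4}$$
The function $\ell\sqrt{1-\ell^2}$ is concave. Its tangent at $\ell=\sin\varphi$ therefore yields
$$4a\le\frac{\nu\sin^3\varphi+h\cos2\varphi}{\cos\varphi}+b.\tag{5}$$

*Second bound.* Let $W$ be the part of the disc $(1/\cos\varphi)B$ on which $y\cdot u\le1$ for the outer normal $u$ of each shared segment. Each constraint removes at most a cap of area $\varphi/\cos^2\varphi-\tan\varphi$. Put $x=h+b/\cos\varphi$. Minkowski's mixed-area inequality gives
$$x^2\ge4a|W|,\qquad |W|\ge\frac{\pi-\nu\varphi}{\cos^2\varphi}+\nu\tan\varphi.\tag{6}$$
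For $\varphi\le\pi/6$ we also have $E\le\gamma a-x$.

**Case $\nu\ge8$.** For $0\le\ell\le1$,
$$\ell\Big(\tfrac2{\sqrt3}\sqrt{1-\ell^2}-1\Big)\le\Big(\tfrac2{\sqrt3}-1\Big)\ell-\frac{\ell^3}{\sqrt3}<0.0309<\frac1{32}.$$
Since $2/\sqrt3<8/5$, inequality (4) gives $E\le\nu/32\le(\nu-6)/8$.

**Case $\nu=7$.** Take $\varphi=\pi/7$. Then (5) and (6) give, respectively,
$$E\le0.7328-0.2009\,x,\qquad E\le0.3426\,x^2-x.$$
The first bound is below $1/8$ for $x\ge3.03$. The second is below $1/8$ for $0\le x\le3.03$.

**Case $\nu\le6$.** Put $j=6-\nu$ and take $\varphi=\pi/6$. Since $\frac85-\frac2{\sqrt3}>\frac13\cdot\frac2{\sqrt3}$, inequality (5) gives
$$E\le1-\frac j6-\frac x3.$$
This proves (3) when $x\ge3-j/8$.

For smaller $x$ we use (6), where $|W|\ge2\sqrt3+j(2\pi/9-1/\sqrt3)$. It gives $\gamma a\le x^2/(3+j/10)$, and hence
$$E\le g(x):=\frac{x^2}{3+j/10}-x.$$
Because the polygon is large, $x^2>3\gamma a_0>(9/8)^2$. As $g$ is convex, it suffices to check the endpoints of $[9/8,\,3-j/8]$.

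At the left endpoint, $g(9/8)<-0.70$ for $j\le5$, and $g(9/8)<-0.77$ for $j=6$. At the right endpoint,
$$g(3-j/8)=-\frac{9j}{40}\cdot\frac{3-j/8}{3+j/10}\le-\frac j8\qquad(0\le j\le6).$$
Both values are at most $-j/8$, as required. ∎

## 2 Gaps between the fields of one cell

Equal discs cannot be packed without gaps. The next lemma shows that thickened tiles waste at least as much area per tile as discs do in their densest packing.

**Lemma.** *Let $X_1,\dots,X_n$ be nonempty finite sets, each in a disc of diameter 1, at mutual distances at least $2\rho\ge1$. Put $U_t=\bigcup_j(X_j+tB)$. Then*
$$|U_{2\rho/\sqrt3}|\ \ge\ \sum_j|X_j+\rho B|+(2\sqrt3-\pi)\rho^2n.$$

*Proof.* Fix $\rho<t<2\rho/\sqrt3$. Excluding finitely many $t$, we may assume that no two of the circles of radius $t$ are tangent and that no three pass through one point.

Write $V_j=X_j+tB$. Since $t>1/2$, all the discs forming $V_j$ have a common interior point. So $V_j$ is star-shaped and is a topological disc.

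No point lies in three of the $V_j$. Indeed, among three points within distance $t$ of a common point, two are within $\sqrt3\,t<2\rho$ of each other. If $p$ is the total number of components of the pairwise intersections $V_i\cap V_j$, the Euler characteristic therefore satisfies
$$\chi(U_t)\ge n-p.$$

Call a corner of $\partial U_t$ *mixed* if it lies on the boundaries of two different $V_j$. No $V_j$ contains another, because $t<2\rho$. Each component of a pairwise intersection thus has at least two mixed corners on its boundary. There are at least $2p$ mixed corners in all.

For each boundary curve of $U_t$, let $q$ be its number of mixed corners. Put $\sigma=1$ for an outer boundary and $\sigma=-1$ for the boundary of a hole. Then $\sum\sigma=\chi(U_t)$, so
$$\sum_{\text{curves}}(q+2\sigma)\ge2n.\tag{7}$$

Traverse a curve with $U_t$ on the left. Its arcs turn left with curvature $1/t$, and its total turning is $2\pi\sigma$. At a corner between circles whose centres are a distance $z$ apart, it turns right by $2\arcsin(z/2t)$. With $\alpha=\arcsin(\rho/t)\in(\pi/3,\pi/2)$, we obtain
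$$\text{length}/t\ \ge\ 2\alpha q+2\pi\sigma.$$

Put $\omega=6\alpha-2\pi$, so that $0<\omega<2\alpha<\pi$. We claim that $\text{length}/t\ge\omega(q+2\sigma)$. This is immediate for $\sigma=1$, and trivial for $\sigma=-1$ and $q\le2$. In the remaining case,
$$2\alpha q-2\pi=\omega+2\alpha(q-3)\ge\omega(q-2).$$

By (7), the length of $\partial U_t$ is at least $2n\omega t$. This length is the derivative of $|U_t|$, so
$$|U_{2\rho/\sqrt3}|-|U_\rho|\ \ge\ n\Big[6t^2\arcsin\frac\rho t+6\rho\sqrt{t^2-\rho^2}-2\pi t^2\Big]_{\rho}^{2\rho/\sqrt3}=(2\sqrt3-\pi)\rho^2n.$$
Finally, the sets $X_j+\rho B$ have disjoint interiors. ∎

## 3 The number of cells in a module

We prove Theorem 1. Put $\rho=r/2$, and let $T_1,\dots,T_n$ be the tiles that meet $Q$. Separation ensures that there are finitely many.

### 3.1 Area of the thickened tiles

Fix a small $\beta>0$, and choose finite sets $X_j\subseteq T_j$ with $T_j\subseteq X_j+\beta B$. For $\beta<t<\rho$, divide each $X_j$ into groups according to the components of $X_j+tB$.

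The component belonging to a group $G$ has boundary length at least the perimeter of its convex hull. That perimeter equals
$$\operatorname{per}(\operatorname{conv}G+\beta B)+2\pi(t-\beta).$$
The bodies $\operatorname{conv}G+\beta B$ cover $Q$ and lie in discs of diameter $1+2\beta$. There are at least $n$ of them. By Theorem 2,
$$\sum_j\operatorname{length}\partial(X_j+tB)\ \ge\ \frac{\gamma L^2}{1+2\beta}-3L+2\pi(t-\beta)n.$$
Integrating from $\beta$ to $\rho$, and using $\sum_j|X_j+\beta B|\ge L^2$, gives
$$\sum_j|X_j+\rho B|\ \ge\ L^2+(\rho-\beta)\Big(\frac{\gamma L^2}{1+2\beta}-3L\Big)+\pi(\rho-\beta)^2n.$$

Now apply the Lemma to each colour. All $k$ resulting unions lie in a square of side $L+2+2r$. Adding over the colours and letting $\beta\to0$, we find
$$k(L+2+2r)^2\ \ge\ L^2+\rho(\gamma L^2-3L)+2\sqrt3\,\rho^2n.\tag{8}$$

### 3.2 Number of tiles

We need Kershner's bound $n\ge L^2/a_H$ [15]. We recall its standard proof [13], because Section 4 uses the error term.

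Let $P_j$ be the Voronoi cell in $Q$ of the centre of $T_j$, and let $v_j$ be its number of sides. If the cell has no interior, or the centre repeats an earlier one, set $|P_j|=0$ and $v_j=3$. Euler's formula gives $\sum_j(v_j-6)\le0$.

Every point of $Q$ is within $1/2$ of some centre, so $P_j$ lies in the disc of $T_j$. Hence $|P_j|\le A(v_j)$, where $A(v)=(v/8)\sin(2\pi/v)$ is increasing and strictly concave for $v\ge3$. The *deficits*
$$\Delta_j=a_H+A'(6)(v_j-6)-|P_j|$$
are therefore nonnegative, and
$$\sum_j\Delta_j\le na_H-L^2.\tag{9}$$

Combining (8) and (9) gives, as $L\to\infty$,
$$\frac{4r^2}{3L^2}\sum_j\Delta_j\ \le\ k-\Big(1+\frac{2r}{\sqrt3}\Big)^2+O(1/L).\tag{10}$$
The error term depends only on $k$ and $r$. The left side is nonnegative, which proves the bound.

In the honeycomb colouring, the nearest hexagons of one colour face each other across a strip of width $(s-1)w$. All other pairs are at least $\sqrt3\,sw-1>(s-1)w$ apart. With $r=(s-1)w$ the bound equals $s^2$. ∎

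## 4 Emergence of the lattice

We prove Theorem 3. The first step is the usual stability argument for thin coverings (compare [16]). The remaining steps determine the colours. We may take $r=(s-1)w-\varepsilon$, and we put $D=sw$.

**Positions.** By strict concavity of $A$, the deficit is bounded away from zero unless $v_j=6$. By compactness, a small deficit then forces $P_j$ to be close to a regular hexagon inscribed in the disc of $T_j$.

Divide $Q$ into square patches of side $M$, leaving a strip at the boundary. Call a patch *good* if it is at least $M$ from $\partial Q$, and every tile centred within $M$ of it has deficit below $\tau$. For fixed $M$ and $\tau$, inequality (10) shows that the fraction of bad patches is arbitrarily small once $\varepsilon$ is small and $L$ is large.

The centres of adjacent Voronoi cells are mirror images in their common side. So, for fixed $M$, the centres in and around a good patch correspond one-to-one to the sites of a rigid copy of $\Lambda$. Their displacements from these sites tend to zero with $\tau$. Give each site the colour of its tile.

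**Distances between sites of one colour.** In the exact lattice, a point on the open segment from a site to a vertex of its hexagon is more than $1/2$ from every other site. For small $\tau$, such a point lies in no other tile's disc, so it belongs to the tile of that site. Each tile of a good patch therefore comes arbitrarily close to all six vertices of its hexagon as $\tau\to0$.

Let two sites differ by $v$. By symmetry, take the lattice axis nearest to $v$ as the first coordinate axis, with $v_1>0$ and $v_2\ge0$. Both $(w,0)$ and $u=(w,\frac12)$ are differences of vertices of a hexagon.

If $v_2=0$, the two hexagons have vertices at distance $|v|-w$. Otherwise $v_2\ge3/4$ and $|v|\le v_1+v_2\tan15^\circ$, so
$$v\cdot u-w|v|\ \ge\ v_2\big(\tfrac12-w\tan15^\circ\big)>\tfrac18.$$
This gives $|v-u|^2<(|v|-w)^2$, so some pair of vertices is strictly closer than $|v|-w$.

Only finitely many lattice vectors have $|v|\le D$. For small $\tau$ and $\varepsilon$, separation thus forces sites of one colour to be at least $D$ apart. Equality is possible only along a lattice axis.

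**Periodicity.** We use the local form of Thue's theorem [13]: *in a set with mutual distances at least $D$, every Voronoi cell has area at least $\frac{\sqrt3}{2}D^2$, with equality only for a regular hexagon circumscribed about the disc of diameter $D$.* Here $\frac{\sqrt3}{2}D^2=s^2a_H$.

In a good patch, form the Voronoi cells of each colour separately, and truncate each at distance $2D$ from its site. A cell that is actually truncated still contains a triangle of area $D^2>s^2a_H$. So the area bound and its equality case remain valid. Call a site *regular* if equality holds.

A truncated cell depends only on lattice sites within distance $4D$, so it has finitely many possible shapes. Every irregular site therefore has an excess area of at least some constant $c_s>0$.

The patch has $M^2/a_H+O(M)$ sites. Their truncated cells, over all $s^2$ colours, have total area at most $s^2(M+4D)^2$. Hence only $O(M)$ sites are irregular, with a constant depending only on $s$.

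A regular site has six sites of its own colour at distance $D$, and these must lie along the lattice axes. Suppose that $x$ is farther than $1/\eta+3D$ from the edge of its patch and from every irregular site. Then each coset of $s\Lambda$ has a single colour within distance $1/\eta+1$ of $x$. Different cosets contain sites less than $D$ apart there, so they have different colours. This is the honeycomb colouring.

The excluded points $x$ fill a fraction $O_{s,\eta}(1/M)$ of a good patch. Choosing first $M$ large, then $\tau$ small, then $\varepsilon$ small, and finally $L$ large proves the theorem. ∎

## 5 Optimizing over modules

We prove Theorem 4. By (1) and Theorem 1,
$$1<\frac{l_{i-1}}{l_i}\le r_\delta(k_i).\tag{11}$$

**Part (a).** The function $F(k)=\ln r_\delta(k)$ is strictly concave. Hence
$$\ln R\le\sum_iF(k_i)\le mF(N/m).$$
Equality requires equal $k_i$ and equality in (11) for every $i$. When $k_i=s^2$, Theorem 3 then applies to each module.

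To attain the bound, take the honeycomb colouring with hexagons of diameter $(1-\delta)l_i$, and thicken each hexagon by $\delta l_i/2$. These fields satisfy conditions 1–3 with $l_{i-1}=r_\delta(s^2)\,l_i$.

**Parts (b) and (c).** By (11), $N\ge\kappa\ln R$, where $\kappa$ is the minimum of $k/F(k)$ over the integers with $F(k)>0$.

Treat $k$ as real. The function $F-kF'$ is strictly increasing and changes sign. So $k/F(k)$ decreases to a unique minimum at some $k^*(\delta)$ and increases after it. To identify the integer minimum, it therefore suffices to compare neighbouring values:

| $\delta$ | $k$ | $k/F(k)$ |
|---|---|---|
| $0$ | $10,\ 11,\ 12$ | $15.941,\ 15.798,\ 15.831$ |
| $0.15$ | $15,\ 16,\ 17$ | $22.208,\ 22.163,\ 22.222$ |

The first row gives the lower bound in (b). The upper bound is part (a) with $s=3$.

For (c), note that $k^*(\delta)$ is continuous and that $k^*(0)<12$. It tends to infinity as $\delta\to1$, since $r_\delta(k)>1$ then requires large $k$. So for each $s\ge4$ there is a $\delta$ with $k^*(\delta)=s^2$.

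On an open interval around that value, $s^2$ remains the unique integer minimizer. Equality in $N\ge\kappa\ln R$ then forces $k_i=s^2$ and equality in (11) for every module. The second row of the table shows that $\delta=0.15$ lies in such an interval for $s=4$. ∎
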